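# Episodic Learning with Bandit Feedback: Sharp Sample Complexity for Every Class and Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider realizable reinforcement learning with first-error feedback. An episode consists of up to $T$ decisions, and its states come from an arbitrary unknown process. The correct action at each state is given by an unknown member of a class $\mathcal H$. The learner is never shown this action, and its first wrong action ends the episode. The case $T=1$ is multiclass PAC learning with bandit feedback, which Hanneke, Meng, Moran and Shaeiri characterized by the bandit DS dimension.

We determine the sample complexity for every class and every horizon, up to logarithmic factors. It is $\widetilde\Theta(\mathrm{BDS}_T(\mathcal H)/\epsilon)$, where $\mathrm{BDS}_T$ is a dimension defined by depth-$T$ trees of pseudo-boxes. The same dimension gives the minimax number of failed episodes during training.

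Our algorithm, *RelayCascade*, learns to recognize where its earlier policies fail and explores only there. It links these policies through a depth-robust graph, which prevents estimation errors from accumulating over the horizon.

## 1 Introduction

Many tasks are learned by trial and error, one checked step after another. A learner sees a state and chooses one of $K$ actions. If the action is correct, it moves on to the next state. If not, the attempt is over, and the learner is not told what it should have done. The goal is a policy that completes a fresh task of at most $T$ steps with probability at least $1-\epsilon$. We assume that the correct actions are given by some $h^\star$ in a known class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, and we assume nothing about the dynamics.

This model is an idealization of learning to reason against a step-by-step checker. It also isolates a basic difficulty that separates reinforcement learning from contextual bandits. The learner cannot sample the states of step $t$ until it can get through the earlier steps, so what it can observe depends on what it has already learned. We ask:

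> *For a given class $\mathcal H$ and horizon $T$, how many episodes does it take to learn by trial and error?*

For $T=1$ the question goes back to Daniely et al. (2015). Hanneke et al. (2026a) answered it with $\widetilde\Theta(\mathrm{BDS}(\mathcal H)/\epsilon)$, where $\mathrm{BDS}$ is their bandit DS dimension.

For larger $T$, existing results leave a polynomial gap. Applying their learner to one step at a time, with accuracy $\epsilon/T$, takes $\widetilde O(T^2\,\mathrm{BDS}(\mathcal H)/\epsilon)$ episodes. The online algorithm of Filmus et al. (2024) gives $\widetilde O(K\,\mathrm{Ldim}(\mathcal H)/\epsilon)$, but the Littlestone dimension $\mathrm{Ldim}$ is infinite even for thresholds. The lower bound inherited from $T=1$ does not grow with $T$.

### 1.1 Overview of the Main Results

The *weight* of a pseudo-box is its total number of guaranteed neighbors, and $\mathrm{BDS}(\mathcal H)$ is the largest weight of a pseudo-box realized by $\mathcal H$. We stack pseudo-boxes into a tree, with one child for each labeling in a node's pseudo-box. The dimension $\mathrm{BDS}_T(\mathcal H)$ is the largest $w$ such that $\mathcal H$ realizes a tree of depth at most $T$ in which every branch has total weight at least $w$. In particular, $\mathrm{BDS}_1=\mathrm{BDS}$.

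Let $\mathbf m_{\mathcal H,T}(\epsilon,\delta)$ be the optimal number of episodes. Let $\mathbf F_{\mathcal H,T}(m)$ be the minimax expected number of failures in $m$ episodes, which is the regret against $h^\star$. Section 3 gives the formal definitions.

**Theorem 1.1.** *Let $\mathcal H$ be any class with $0<\mathrm{BDS}(\mathcal H)<\infty$, and let $T\ge1$. For $\epsilon\le1/32$, $\delta\le1/16$ and $m\ge1$,*
$$
\mathbf m_{\mathcal H,T}(\epsilon,\delta)=\widetilde\Theta\!\left(\frac{\mathrm{BDS}_T(\mathcal H)}{\epsilon}\right),
\qquad
\mathbf F_{\mathcal H,T}(m)=\widetilde\Theta\big(\min\{m,\mathrm{BDS}_T(\mathcal H)\}\big).
$$
*The hidden factors are polylogarithmic in $\mathrm{BDS}_T(\mathcal H)$, $1/\epsilon$ and $1/\delta$ in the first statement, and in $\mathrm{BDS}_T(\mathcal H)$ and $m$ in the second. There is no further dependence on $T$ or $K$.*

The upper bounds allow non-Markovian dynamics, while the lower bounds hold already for Markov decision processes. Some logarithmic overhead is unavoidable: even at $T=1$, the factor $\log(1/\delta)$ can multiply the dimension (Zhang et al., 2026).

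We note three consequences. The last two are proved in Appendix A.

- **The horizon costs at most a nearly linear factor.** Every class satisfies $\mathrm{BDS}_T\le T\cdot\mathrm{BDS}$. The theorem therefore improves the step-by-step bound by a factor of $T$, up to logarithms.
- **This factor is necessary for linear policies.** With $d\ge2$ features and $K$ actions, the sample complexity is $\widetilde\Theta(dKT/\epsilon)$.
- **Intermediate rates occur.** There are classes with $\mathrm{BDS}_T=\Theta(\sqrt T\cdot\mathrm{BDS})$ over an arbitrarily long range of horizons.

### 1.2 Overview of the Techniques

**Spreading the dimension over the horizon.** The algorithm solves $O(T)$ one-step problems, so it can spend only about $s=\mathrm{BDS}_T/T$ on each. We maintain a version space and call a labeled sample *tame* if conditioning on it lowers the tree dimension by at most $s$. Tame samples form a partial concept class of bandit DS dimension at most $s$. Each learning attempt either succeeds at this reduced price or finds a sample that is not tame. The second outcome occurs fewer than $T$ times.

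**Finding where to explore.** Guessing an action at the wrong step usually ends the episode, and guessing which step to explore would cost a factor of $T$. We instead train a binary *verifier* on the feedback received by earlier policies. A new policy follows these parents for as long as the verifier accepts one of them. At the first state where all have been rejected, it uses a predictor learned by a version of the ListCascade algorithm of Hanneke et al. (2026a).

**Depth-robust replay.** Each new policy gets further than its parents, except on a small set of tasks where it may lose all earlier progress. If the policies formed a chain, these losses could add up over $T$ phases. We give policy $k$ the parents $k-1,k-2,k-4,\dots$. This graph retains a nearly spanning path after the deletion of any small set of vertices. For each task, we delete the phases that erred on it and follow the surviving path. A per-phase accuracy of order $\epsilon/\log^2(2T)$ then suffices.

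**Lower bound.** We present a random branch of the tree, one node after another. The obstacle is that a single state from a deeper node may reveal the entire labeling of the current one. We guard each node by a block of logarithmically many random states. The learner is unlikely to pass this block until it has suffered a number of failures proportional to the node's weight.

## 2 Related Work

**Bandit multiclass learning.** The closest work is Hanneke et al. (2026a). From it we take pseudo-boxes, the cascade of shrinking lists, and the one-step hard distribution. Zhang et al. (2026) refine its confidence dependence and its non-triviality condition. Hutton et al. (2026) and Hanneke et al. (2026c) study other forms of feedback. These works concern a single decision per example. Our list learners come from the theory of Charikar and Pabbaraju (2023), in the sharp form of Hanneke et al. (2026b) and Pabbaraju (2026).

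**Learning multi-step policies.** Step-by-step training is the forward algorithm of Ross and Bagnell (2010). When complete demonstrations are available, the horizon enters at most logarithmically (Joshi et al., 2025; Z. Li, 2026). Learned step verifiers are studied by Balcan et al. (2026). For general rewards, Jia et al. (2023) characterize agnostic policy learning with a generative model, and show that their parameter does not suffice under online access. G. Li (2026) proves exponential lower bounds for realizable policy classes, even with $\mu$-resets. Our model has more informative rewards, and this permits a near-tight characterization under online access.

**Combinatorial tools.** Trees of shattered sets and of pseudo-cubes appear in universal learning (Bousquet et al., 2021; Hanneke et al., 2023b). So does the idea of extracting a partial concept class (Alon et al., 2021) from such a tree game. Those works ask whether an infinite tree exists, whereas we need a weighted quantity at finite depth. Depth-robust graphs are due to Erdős, Graham and Szemerédi (1975), and Lemma 4.8 is an elementary variant of their argument.

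## 3 Preliminaries

Let $\mathcal Y=[K]$, and let $\log$ denote the base-two logarithm. We make the usual measurability assumptions, which hold automatically for countable $\mathcal X$.

A *route* is a sequence $\omega=(x_1,\dots,x_{|\omega|})$ of states with $0\le|\omega|\le T$. An *environment* consists of a distribution $\mathcal D$ over routes and a target $h^\star\in\mathcal H$. In each episode, a hidden route $\omega\sim\mathcal D$ is drawn independently. For $t=1,\dots,|\omega|$:

1. The learner sees $x_t$ and chooses $a_t\in\mathcal Y$.
2. It is told whether $a_t=h^\star(x_t)$. If not, the episode *fails* and ends.

This covers every episodic decision process in which leaving $h^\star$ causes an observed failure: take $\mathcal D$ to be the law of the states visited by $h^\star$.

The empty route is a task that cannot be failed. It plays the role of the anchor point of Hanneke et al. (2026a), and can be replaced by a visit to any state on which all hypotheses agree. We use it only for the factor $1/\epsilon$ in the lower bound.

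**Definition 3.1 (Error and sample complexity).** A *policy* $f$ maps nonempty state sequences to actions. Its *failure time* $\tau_f(\omega)$ is the first $t$ with $f(x_1,\dots,x_t)\ne h^\star(x_t)$, or $\infty$ if there is none. Its error is $\mathcal L(f)=\Pr_{\omega\sim\mathcal D}[\tau_f(\omega)<\infty]$.

The sample complexity $\mathbf m_{\mathcal H,T}(\epsilon,\delta)$ is the least $m$ for which some randomized learner, in every environment, uses at most $m$ episodes and returns a policy of error at most $\epsilon$ with probability at least $1-\delta$. The quantity $\mathbf F_{\mathcal H,T}(m)$ is the infimum over learners of the worst-case expected number of failures in $m$ episodes.

Two vectors are *$i$-neighbors* if they differ exactly in coordinate $i$. A *pseudo-box* with multiplicities $N_1,\dots,N_d\ge1$ is a nonempty set $P\subseteq\mathcal Y^d$, $d\ge1$, in which every vector has at least $N_i$ distinct $i$-neighbors for each $i$. Its *weight* is $\sum_iN_i$.

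**Definition 3.2 (Bandit DS dimension at depth $r$).** A *pseudo-box tree* is a finite rooted tree in which each internal node carries states $u_1,\dots,u_d$ and a pseudo-box $P\subseteq\mathcal Y^d$. The node has one outgoing edge for each $p\in P$, and this edge labels $u_i$ by $p_i$.

A class $V$ *shatters* the tree if the labels along each root-to-leaf branch agree with some member of $V$. The *value* of the tree is the minimum total weight of a branch. We define $\mathrm{BDS}_r(V)$ as the supremum of the values of shattered trees of depth at most $r$. Thus $\mathrm{BDS}_0(V)=0$ for $V\neq\emptyset$, and $\mathrm{BDS}_r(\emptyset)=-\infty$.

For a set $S$ of labeled examples, let $V_S$ be the set of members of $V$ consistent with $S$. We identify a labeling of finitely many states with its set of labeled examples. Clearly $\mathrm{BDS}_r(V)$ is nondecreasing in both $r$ and $V$.

**Lemma 3.3.** *Let $V$ be nonempty and $r,r'\ge1$.*

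*(a) If $P$ is a pseudo-box of weight $w$ on some states, and $\mathrm{BDS}_{r-1}(V_p)\ge\theta>-\infty$ for all $p\in P$, then $\mathrm{BDS}_r(V)\ge w+\theta$.*

*(b) $\mathrm{BDS}_{r+r'}(V)\le\mathrm{BDS}_r(V)+\mathrm{BDS}_{r'}(V)$.*

*(c) $\mathrm{BDS}_r(V)\ge\min\{r,\mathrm{Ldim}(V)\}$.*

*Proof.* For (a), put $P$ at the root and attach a tree for $V_p$ below each $p$. For (b), the top $r$ levels of a shattered tree have a branch of weight at most $\mathrm{BDS}_r(V)$. The subtree below it has a branch of weight at most $\mathrm{BDS}_{r'}(V)$. For (c), a Littlestone tree is a pseudo-box tree whose nodes have weight one. ∎

We use three known results.

**Fact 3.4** (Natarajan, 1989). *Let $P\subseteq[K]^n$. If no projection of $P$ to more than $d$ coordinates contains a product of two-element sets, then $|P|\le(nK^2)^d$.*

**Fact 3.5** (Littlestone, 1988; Daniely et al., 2015). *There is a deterministic full-information online rule that makes at most $\mathrm{Ldim}(\mathcal H)$ mistakes on every $\mathcal H$-realizable sequence.*

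**Fact 3.6** (the density theorem of Pabbaraju, 2026, with the orientation lemma of Hanneke et al., 2026b). *Let $U$ be finite and $P\subseteq\mathcal Y^U$. Suppose that no projection of $P$ to more than $d$ coordinates contains a pseudo-box with all multiplicities $L$. Then there are maps $o_u$, $u\in U$, from $\mathcal Y^{U\setminus\{u\}}$ to sets of at most $L$ labels, such that each $p\in P$ satisfies $p(u)\notin o_u(p|_{U\setminus\{u\}})$ for at most $d$ elements $u$.*

## 4 Algorithm and Analysis

Throughout, $B=\mathrm{BDS}_T(\mathcal H)$ and $1\le B<\infty$. At most $B+1$ labels are realized at any one state. After renaming actions state by state, as in Hanneke et al. (2026a), we may assume $K\le B+1$.

**Theorem 4.1 (Upper bound).** *For all $\epsilon,\delta\in(0,1)$ and every initial policy $f_0$, Algorithm 1 uses $\widetilde O(B/\epsilon)$ episodes. With probability at least $1-\delta$ it returns a policy of error at most $\epsilon$. Moreover, $\mathbf F_{\mathcal H,T}(m)=\widetilde O(B)$.*

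**Theorem 4.2 (Lower bound).** *For $\epsilon\le1/32$ and $\delta\le1/16$,*
$$
\mathbf m_{\mathcal H,T}(\epsilon,\delta)=\Omega\!\left(\frac{B}{\epsilon\log(2B)}\right),\qquad
\mathbf F_{\mathcal H,T}(m)=\Omega\!\left(\min\Big\{m,\frac{B}{\log(2B)}\Big\}\right).
$$

Since $\mathbf F_{\mathcal H,T}(m)\le m$, these two theorems imply Theorem 1.1.

Let $D=\min\{T,B\}$. Fix a deterministic full-information online rule, called the *default rule*, that makes at most $D$ mistakes on every realizable sequence of length at most $T$. If $T\le B$, any rule will do. If $T>B$, then $\mathrm{Ldim}(\mathcal H)\le B$ by Lemma 3.3(c), and we use Fact 3.5.

A step of a route is *critical* if the default rule, given the correct earlier labels of that route, errs there. Every route has at most $D$ critical steps.

Let $R=2^J$ be the least power of two with $R\ge4D$. Define
$$
\alpha=\frac{\epsilon}{32(J+1)(J+2)},\qquad \mathrm{pa}(k)=\{0\}\cup\{k-2^i:\ i\ge0,\ 2^i<k\}.
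$$
Then $R<8D$, and $|\mathrm{pa}(k)|\le J+1$ for $k\in[R]$.

> **Algorithm 1: RelayCascade$(f_0,\epsilon,\delta)$**
>
> For phases $k=1,\dots,R$:
>
> 1. **Verify.** Play the parents $f_j$, $j\in\mathrm{pa}(k)$, and learn a verifier $\phi_k:\mathcal X\times\mathcal Y\to\{0,1\}$ from their feedback.
> 2. **Relay.** Call parent $j$ *alive* at step $t$ if $\phi_k(x_u,f_j(x_1,\dots,x_u))=1$ for all $u\le t$. The *relay* plays the action of the alive parent of least index. The first step with no alive parent is the *frontier*.
> 3. **Explore.** Play the relay, guess at the frontier, and learn a predictor $g_k:\mathcal X\to\mathcal Y$ for the frontier state.
> 4. Let $f_k$ follow the relay before the frontier, $g_k$ at the frontier, and the default rule afterwards. The default rule receives the earlier actions of $f_k$ as labels.
>
> Return the policy that plays the most common action among $f_1,\dots,f_R$.

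The subroutines Verify and Explore are specified in the proof.

### 4.1 Proof of Theorem 4.1

Verifiers are learned with respect to the binary class
$$
\mathcal G=\{(x,y)\mapsto\mathbb 1[h(x)=y]:h\in\mathcal H\}.
$$
We first bound its dimension. For the Littlestone dimension, a comparison of this kind appears in Hanneke et al. (2023a).

**Lemma 4.3 (Dimension of the verifier class).** *$B':=\mathrm{BDS}_T(\mathcal G)=O(B\log(2B))$.*

*Proof.* Suppose $\mathcal G$ shatters a tree of depth at most $T$ and value at least $w\ge1$. A binary pseudo-box is a full cube, and its weight is its number of coordinates. At each node with more than $w$ coordinates, keep $w$ of them and fix the labels of the rest. Then cut the tree at depth $\min\{T,w\}$.

Every branch still has weight at least $w$. A random descent reaches each leaf with probability at most $2^{-w}$, so there are at least $2^w$ leaves. Each $h\in\mathcal H$ follows exactly one branch, and every leaf is reached by some $h$.

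We claim that in any subtree of depth at most $r\le T$, a nonempty $V\subseteq\mathcal H$ reaches at most $((r+1)wK^2)^{b}$ leaves, where $b=\mathrm{BDS}_r(V)$. This is clear for a leaf. Otherwise, let $U\subseteq\mathcal X$ consist of the at most $w$ states appearing at the root. Partition $V|_U$ into the sets
$$
P_i=\{p\in V|_U:\mathrm{BDS}_{r-1}(V_p)=b-i\},\qquad 0\le i\le b.
$$
By monotonicity and Lemma 3.3(a), no projection of $P_i$ contains a pseudo-box of weight greater than $i$. Fact 3.4 gives $|P_i|\le(wK^2)^i$. All members of $V_p$ move to the same child. By induction, the number of leaves reached is at most
$$
\sum_{i=0}^b(wK^2)^i(rwK^2)^{b-i}\le((r+1)wK^2)^b.
$$
This proves the claim. Hence $2^w\le((w+1)wK^2)^B$. Since $K\le B+1$, we get $w=O(B\log(2B))$. ∎

**Trackers.** The algorithm keeps one *tracker* for each $\mathcal F\in\{\mathcal H,\mathcal G\}$, shared by all phases. Write $b=\mathrm{BDS}_T(\mathcal F)$ and $s=\lfloor b/T\rfloor$. The tracker is a pair $(V,r)$, initially $(\mathcal F,T)$. The *drop* of a finite set $S$ of labeled examples is
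$$
\Delta(S)=\mathrm{BDS}_r(V)-\mathrm{BDS}_{r-1}(V_S)\in\{0,\dots,b\}\cup\{\infty\}.
$$
We call $S$ *tame* if $\Delta(S)\le s$, and abbreviate $\Delta(\{(x,y)\})$ to $\Delta(x,y)$. An *update* takes a correctly labeled set $S$ that is not tame and replaces $(V,r)$ by $(V_S,r-1)$. The target always remains in $V$.

**Lemma 4.4 (Amortization).**

*(a) The drops of all updates sum to at most $b$. There are at most $b/(s+1)<T$ updates, so $r\ge1$ throughout.*

*(b) Subsets of tame sets are tame.*

*(c) If every labeling in a pseudo-box has drop at most $j$, then the pseudo-box has weight at most $j$. In particular, at most $j+1$ labels $y$ satisfy $\Delta(x,y)\le j$.*

*Proof.* An update lowers the nonnegative potential $\mathrm{BDS}_r(V)$ by exactly $\Delta(S)\ge s+1$, which gives (a). Part (b) is monotonicity. Part (c) is Lemma 3.3(a) with $\theta=\mathrm{BDS}_r(V)-j$. ∎

A *bag* is a set of at most $T$ correctly labeled examples. A list predictor $\mu$ *misses* a bag if $y\notin\mu(x)$ for some $(x,y)$ in it. The next lemma uses the standard passage from weak learning to sample compression (David et al., 2016; Littlestone and Warmuth, 1986).

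**Lemma 4.5 (Learn or update).** *Fix the current state of a tracker. Let $L\ge1$ be an integer, $d=\lfloor s/L\rfloor$, and $\beta,\eta\in(0,1)$. There is a procedure $\mathrm{Learn}(L,\beta)$ that draws*
$$
n=O\!\left(\frac{d\log^2\!\big(2(d+1)T/(\beta\eta)\big)+\log(2/\eta)}{\beta}\right)
$$
*i.i.d. bags, and then either updates the tracker or returns a list predictor of size at most $2L-1$. With probability at least $1-\eta$, any predictor it returns misses a fresh bag with probability at most $\beta$.*

*Proof.* Let $S$ be the union of the bags. If $S$ is not tame, update the tracker with it. Assume from now on that $S$ is tame.

For a finite set $U$ of instances, let $P_U$ be the set of its tame labelings. By Lemma 4.4(b) and (c), $P_U$ satisfies the hypothesis of Fact 3.6. Fix the resulting maps for every $U$, independently of the bags.

Define a learner $A$ as follows. Given a training sequence and a query $x$, it repeats the label of $x$ if $x$ occurs in the sequence. Otherwise it applies the map $o_x$ for the set $U$ formed by $x$ and the training instances.

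On any sequence of examples from $S$, the learner $A$ makes at most $d$ leave-one-out errors. Indeed, it is correct on repeated instances, and the same set $U$ is used for all the others. Put $k=4d$. By exchangeability, for every distribution on $S$, training $A$ on $k$ independent draws gives expected error at most $d/(k+1)\le1/4$.

Suppose $S\ne\emptyset$. By the minimax theorem, there is a distribution over $\sigma\in S^k$ under which $A(\sigma)$ misses each example of $S$ with probability at most $1/4$. Draw $q=\lceil8\ln(2nT)\rceil$ such sequences. By Hoeffding's inequality, a given example is missed by at least half of the $q$ predictors with probability at most $e^{-q/8}\le1/(2nT)$.

Since $|S|\le nT$, there are $\sigma_1,\dots,\sigma_q\in S^k$ for which
$$
\mu(x)=\{y:\ y\in A(\sigma_i)(x)\text{ for more than }q/2\text{ indices }i\}
$$
misses none of the $n$ bags. Its lists have size at most $2L-1$. Return $\mu$. If $S=\emptyset$, use empty sequences $\sigma_i$.

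The output is determined by $kq$ pointers, each either blank or naming a bag and a position in it. There are at most $(nT+1)^{kq}$ choices of pointers. For a fixed choice, the predictor is independent of at least $n-kq$ bags. The probability that some choice has miss probability above $\beta$ and yet misses none of the bags is therefore at most
$$
(nT+1)^{kq}e^{-\beta(n-kq)}.
$$
For the stated $n$ this is at most $\eta$. ∎

If $d=0$, the bound on $n$ does not involve $T$. If $d\ge1$, then $T\le b\le\max\{B,B'\}$. So in both cases $n=\widetilde O((d+1)/\beta)$. All calls below use
$$
\eta=\frac{\delta}{R+B'+(R+B)(B+2)}.
$$

**The subroutine Verify.** The *transcript* of $f_j$ on $\omega$ is the bag of examples $((x_t,a_t),\mathbb 1[a_t=h^\star(x_t)])$ over the steps it plays, including the step at which it fails. To draw a bag, choose $j\in\mathrm{pa}(k)$ uniformly and play $f_j$ for one episode. Run $\mathrm{Learn}(1,\alpha)$ with the $\mathcal G$-tracker, and repeat with fresh episodes after each update. The returned predictor is $\phi_k$, with an empty list read as $0$.

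Call $\omega$ *$k$-verified* if $\phi_k$ is correct on the transcripts of all parents of $k$ on $\omega$. When the guarantee of Lemma 4.5 holds,
$$
\Pr[\omega\text{ is not }k\text{-verified}]\le(J+1)\alpha. \tag{1}
$$

**The subroutine Explore.** Let $\xi_k(\omega)$ be the frontier state if the relay reaches a frontier without failing, and let $\xi_k(\omega)=\bot$ otherwise. The learner recognizes the frontier before it acts there. One episode therefore provides an independent draw of $\xi_k$, together with one checked guess if $\xi_k\neq\bot$. After the guess, the learner plays arbitrarily. For $E\subseteq\mathcal X$, write $Q(E)=\Pr[\xi_k\in E]$.

Let $\mu$ be a list predictor of size at most $M$. To *probe $\mu$ at rate $1/M$*, guess each label of $\mu(\xi_k)$ with probability $1/M$. With the remaining probability, act arbitrarily and discard the outcome. The resulting bag is $\{(\xi_k,h^\star(\xi_k))\}$ if a guess from the list is correct, and is empty otherwise.

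Explore uses the $\mathcal H$-tracker, so here $s=\lfloor B/T\rfloor$. It repeats the following *attempt*, starting anew whenever the tracker is updated.

1. **Cascade.** Let $\mu_0(x)=\{y:\Delta(x,y)\le s\}$, $I=\lceil\log(s+1)\rceil$ and $L_i=2^{I-i}$. For $i=1,\dots,I$, draw bags by probing $\mu_{i-1}$ at rate $1/(4L_i)$, and let $\mu_i=\mathrm{Learn}(L_i,\alpha/(16IL_i))$. Let $g(x)$ be the element of $\mu_I(x)$, or any label if this list is empty.
2. **Test.** Guess $g(\xi_k)$ in $\lceil32\ln(1/\eta)/\alpha\rceil$ episodes. Return $g_k=g$ if at most a $3\alpha/4$ fraction of these episodes contain a wrong guess at the frontier.
3. **Search.** Let $n_1=\lceil4(1+\log B)\ln(1/\eta)/\alpha\rceil$. For $i=0,\dots,\lfloor\log B\rfloor$, probe
$$
A_i(x)=\{y\notin\mu_0(x):2^i\le\Delta(x,y)<2^{i+1}\}
$$
at rate $2^{-i-1}$ for $2^{i+1}n_1$ episodes. Update the tracker with the first nonempty bag. If none is found for any $i$, abort Algorithm 1 and return $f_0$.

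These steps are well defined. Lemma 4.4(c) gives $|\mu_0(x)|\le s+1\le2^I$ and $|A_i(x)|\le2^{i+1}$. Lemma 4.5 gives $|\mu_i(x)|\le2L_i-1$. Hence $|\mu_{i-1}(x)|\le4L_i$ and $|\mu_I(x)|\le1$.

**Lemma 4.6 (Correctness and cost of the subroutines).** *Algorithm 1 always uses $\widetilde O(B/\epsilon)$ episodes. With probability at least $1-\delta$, it does not abort, and in every phase both (1) and $Q(g_k\ne h^\star)\le\alpha$ hold.*

*Proof.* Consider one attempt of Explore. Each of the following guarantees concerns fresh episodes and fails with conditional probability at most $\eta$.

In step $i$ of the cascade, $\mu_i$ misses a bag with probability $Q(h^\star\in\mu_{i-1}\setminus\mu_i)/(4L_i)$. Lemma 4.5 therefore gives $Q(h^\star\in\mu_{i-1}\setminus\mu_i)\le\alpha/(4I)$. If the cascade finishes and all its guarantees hold, then
$$
Q(g\ne h^\star)\le Q(h^\star\notin\mu_0)+\alpha/4. \tag{2}
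$$

By Chernoff's bound, the test rejects if $Q(g\ne h^\star)>\alpha$ and accepts if $Q(g\ne h^\star)\le\alpha/2$.

If the search is reached, (2) now gives $Q(h^\star\notin\mu_0)>\alpha/4$. Since $h^\star\in V$, the correct label always has drop at most $B$. So some $i$ satisfies $Q(h^\star\in A_i)>\alpha/(4(1+\log B))$. By the choice of $n_1$, the search then finds a nonempty bag, except with probability $\eta$.

In each phase, at most one attempt of each subroutine ends without an update. Let $s'=\lfloor B'/T\rfloor$. By Lemma 4.4(a), Verify makes at most $R+B'/(s'+1)$ attempts in total, and Explore makes at most $R+B/(s+1)$. An attempt of Explore involves at most $I+2\le B+2$ guarantees. A union bound and the choice of $\eta$ give the probability claim.

It remains to count episodes. An attempt of Verify costs $\widetilde O((s'+1)/\alpha)$. Since $L_i\le s$, a cascade and its test cost $\widetilde O((s+1)/\alpha)$. Using $R<8\min\{T,B\}$,
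$$
\Big(R+\frac{B}{s+1}\Big)(s+1)\le17B,\qquad
\Big(R+\frac{B'}{s'+1}\Big)(s'+1)\le8B+9B'.
$$
By Lemma 4.3, these parts cost $\widetilde O(B/\alpha)$ in total.

A search that stops at index $i$ uses fewer than $2^{i+2}n_1$ episodes and makes an update of drop at least $2^i$. By Lemma 4.4(a), all such searches together cost at most $4Bn_1$. An unsuccessful search occurs at most once and also costs at most $4Bn_1$. The total is $\widetilde O(B/\alpha)=\widetilde O(B/\epsilon)$. ∎

We now follow a single route through the phases. Call phase $k$ *good for $\omega$* if $\omega$ is $k$-verified, and either $\xi_k(\omega)=\bot$ or $g_k$ is correct at $\xi_k(\omega)$. Write $\tau_j=\tau_{f_j}(\omega)$.

**Lemma 4.7 (Progress).**

*(a) If $\omega$ is $k$-verified and some parent of $k$ succeeds on $\omega$, then the relay completes $\omega$ correctly without meeting a frontier.*

*(b) If $k$ is good for $\omega$, then either $\tau_k=\infty$, or $\tau_k$ is a critical step and $\tau_k>\tau_j$ for all $j\in\mathrm{pa}(k)$.*

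*Proof.* On a $k$-verified route, parent $j$ is alive at step $t$ exactly when $t<\tau_j$. Hence every alive parent plays correctly. Let $\tau=\max_{j\in\mathrm{pa}(k)}\tau_j$. If $\tau=\infty$, some parent stays alive throughout. This proves (a) and gives $\tau_k=\infty$.

Otherwise the relay reaches the frontier at step $\tau$. If $k$ is good, then $g_k$ is correct there. From then on, the default rule receives correct labels until its first error. So $f_k$ fails at the first critical step after $\tau$, or not at all. ∎

**Lemma 4.8 (Depth robustness).** *Consider the directed graph on $[R]$, $R=2^J$, with all edges of the form $u\to u+2^i$. For every $Z\subseteq[R]$, there is a directed path that avoids $Z$ and has at least $R-8(J+1)|Z|$ vertices.*

*Proof.* Define
$$
\rho(u)=\sum_{i=0}^J2^{-i}\,\big|\{z\in Z:|z-u|<2^i\}\big|,
$$
and call $u$ *light* if $\rho(u)<1/4$. Light vertices lie outside $Z$. Since $\sum_u\rho(u)\le2(J+1)|Z|$, at most $8(J+1)|Z|$ vertices are not light. It suffices to join any two light vertices $u<u'$ by a path avoiding $Z$. We can then concatenate these paths over consecutive light vertices.

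Let $n=u'-u+1$, and draw $a$ uniformly from $\{0,\dots,n-1\}$. After deleting repetitions, the vertices
$$
u+(a\bmod2^i),\qquad i=0,\dots,\lceil\log n\rceil,
$$
form a path from $u$ to $u+a$. For these $i$ we have $2^i<2n$. So $a\bmod2^i$ takes any given value with probability at most $\lceil n/2^i\rceil/n\le2\cdot2^{-i}$. The path therefore meets $Z$ with probability at most $2\rho(u)<1/2$.

In the same way, the vertices $u'-((n-1-a)\bmod2^i)$, read in reverse, form a path from $u+a$ to $u'$. It meets $Z$ with probability less than $1/2$. Some value of $a$ makes both paths avoid $Z$. ∎

*Proof of Theorem 4.1.* Fix an outcome of training for which the conclusions of Lemma 4.6 hold. Let $Z(\omega)$ be the set of phases that are not good for $\omega$. Then
$$
\mathbb E_\omega|Z(\omega)|\le R(J+2)\alpha.
$$
By Markov's inequality, $|Z(\omega)|<R/(32(J+1))$ except with probability $32(J+1)(J+2)\alpha=\epsilon$.

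For such an $\omega$, Lemma 4.8 gives a path of more than $3R/4$ good phases, each a parent of the next. By Lemma 4.7(b), the finite failure times along this path are strictly increasing critical steps. So at most $D\le R/4$ policies on the path fail. More than $R/2$ of the policies are therefore correct at every step of $\omega$, and so is their vote. The returned policy has error at most $\epsilon$.

For the bound on failures, observe that every training episode is played either by $f_0$ or by following the relay of some phase $k$ up to its frontier. Since $0\in\mathrm{pa}(k)$, Lemma 4.7(a) and (1) apply. Until some subroutine guarantee is violated, each episode thus fails with conditional probability at most
$$
\mathcal L(f_0)+(J+1)\alpha\le\mathcal L(f_0)+\epsilon.
$$

Let $m\ge2$. For $i=1,\dots,\lceil\log m\rceil$, run Algorithm 1 with fresh trackers, $\epsilon=2^{-i}$ and $\delta=m^{-2}$. Start the first run from any policy and each later run from the previous output. Then play the last output, and stop after $m$ episodes overall.

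Some guarantee is violated with probability at most $1/m$, which contributes at most one expected failure. Before any violation, run $i$ has $\widetilde O(2^iB)$ episodes, each failing with probability at most $3\cdot2^{-i}$. The last output fails with probability at most $1/m$ per episode. The expected total is $\widetilde O(B)$. ∎

### 4.2 Proof of Theorem 4.2

We begin with a single node, with states $u_1,\dots,u_d$, pseudo-box $P$, multiplicities $N_i$ and weight $w$. Its *state distribution* gives $u_i$ probability $N_i/w$.

Suppose the correct labeling $p$ is uniform on $P$, and the learner obtains information about it only through checked guesses. Call coordinate $i$ *open* while it has received no correct guess and fewer than $N_i/2$ wrong ones. Let $C$ be the sum of $N_i$ over the coordinates that are no longer open.

**Lemma 4.9.**

*(a) A guess at an open coordinate is wrong with conditional probability at least $1/2$. Hence, while $C\le w/2$, a guess at a fresh draw from the state distribution is wrong with conditional probability at least $1/4$.*

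*(b) At any bounded stopping time by which at most $n$ wrong guesses have been made, $\Pr[C>w/2]\le12n/w$.*

*Proof.* Given the history, $p$ is uniform on the vectors of $P$ consistent with the feedback. Let $i$ be open, and condition also on all other coordinates of $p$. At least $N_i+1-(N_i-1)/2=(N_i+3)/2$ values of $p_i$ remain. So any guess is correct with probability at most $2/(N_i+3)\le1/2$. This proves (a).

Coordinates closed by wrong guesses contribute at most $2n$ to $C$. At a guess on an open coordinate $i$, the expected contribution from a correct answer is at most $2N_i/(N_i+3)\le2$. This is at most four times the probability that the guess is wrong. Summing up to the stopping time gives $\mathbb E\,C\le2n+4n$. Markov's inequality gives (b). ∎

Set $\ell=\lceil\log_{4/3}(4B)\rceil$ and $n_0=\lceil B/(768\ell)\rceil$.

**Lemma 4.10.** *There is a finitely supported prior over environments without empty routes under which every learner fails each of its first $n_0$ episodes with probability at least $1/8$.*

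*Proof.* First suppose $T<\ell$. By Lemma 3.3(b), $\mathcal H$ realizes a pseudo-box of weight $w\ge B/\ell$. Use one-step routes from its state distribution and a uniform labeling. After $n\le w/24$ episodes, Lemma 4.9(b) gives $C\le w/2$ with probability at least $1/2$. By Lemma 4.9(a), the next episode fails with probability at least $1/8$.

Now suppose $T\ge\ell$, and let $r=\lfloor T/\ell\rfloor$. Since $T\le2\ell r$, Lemma 3.3(b) gives a shattered tree of depth at most $r$ and value $w\ge B/(2\ell)$. Choose a branch by taking a uniform outgoing edge at each node, and let $h^\star$ realize it. A route consists of one *block* for each internal node $v$ of the branch, in order. The block has $\ell$ independent draws from the state distribution of $v$.

The *stage* of $v$ begins when the learner first completes the preceding block, or at the start of training if $v$ is the root. It ends when the learner first completes the block of $v$. Condition on the branch up to $v$ and on the history before this stage. The labeling at $v$ is then uniform. During the stage, only guesses in the block of $v$ carry information about it, so Lemma 4.9 applies.

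Let $w_v\le B$ be the weight of $v$, and let $n=\lceil w_v/96\rceil$. We claim that the stage contains at least $n$ failures with conditional probability at least $1/2$.

If $w_v\le96$, then $n=1$, and the first guess of the stage is wrong with probability at least $1/2$. Otherwise $n\le w_v/48$. Stop at the $n$-th failure or at the end of the stage, whichever comes first. By Lemma 4.9(b), $C$ exceeds $w_v/2$ by this time with probability at most $1/4$.

At most $n\le B$ episodes enter the block before we stop. By Lemma 4.9(a), each completes it with $C\le w_v/2$ throughout with probability at most $(3/4)^\ell\le1/(4B)$. So the stage ends before the $n$-th failure with probability at most $1/4+1/4$. This proves the claim.

Call a node on the branch *slow* if its stage contains at least $w_v/96$ failures or never begins. Truncate the weights by setting
$$
\bar w_v=\min\Big\{w_v,\ \Big(w-\sum_{v'\text{ above }v}w_{v'}\Big)_+\Big\}.
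$$
Each $\bar w_v$ is determined by the branch up to $v$, and these weights sum to exactly $w$ on every branch. Thus $\sum_{v\text{ slow}}\bar w_v$ lies in $[0,w]$ and has mean at least $w/2$. It is therefore at least $w/4$ with probability at least $1/3$.

On that event, either some stage never ends, or at least $w/384$ failures precede the first success. In both cases, the first $\lceil w/384\rceil\ge n_0$ episodes all fail. ∎

In each of these environments the states of a route are independent. The environment is therefore a time-inhomogeneous Markov decision process.

*Proof of Theorem 4.2.* Lemma 4.10 immediately gives $\mathbf F_{\mathcal H,T}(m)\ge\min\{m,n_0\}/8$.

For the sample complexity, replace each route independently by the empty route with probability $1-32\epsilon$. Suppose a learner meets the $(\epsilon,\delta)$ guarantee with $m\le n_0/(2048\epsilon)$ episodes, and let $f$ be its output. The expected number of nonempty training episodes is at most $n_0/64$. So there are fewer than $n_0$ of them with probability at least $63/64$.

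Condition on any such pattern of empty episodes. Running the learner and then playing $f$ is a learner for the prior of Lemma 4.10. Hence $f$ fails a fresh nonempty episode with probability at least $1/8$. It follows that
$$
\mathbb E\left[\frac{\mathcal L(f)}{32\epsilon}\right]\ge\frac{63}{512}.
$$
On the other hand, $\mathcal L(f)\le32\epsilon$ always, so the guarantee bounds this expectation by $1/32+\delta\le48/512$. This contradiction shows that $\mathbf m_{\mathcal H,T}(\epsilon,\delta)>n_0/(2048\epsilon)$. ∎

## 5 Conclusion and Future Directions

Under first-error feedback, one combinatorial quantity determines both the sample complexity and the regret of every policy class at every horizon, up to logarithmic factors. The learner needs no resets, no demonstrations and no model of the dynamics.

Three questions remain. First, the algorithm queries tree dimensions and is not computationally efficient; it would be useful to attain even $\widetilde O(T\cdot\mathrm{BDS}/\epsilon)$ with an optimization oracle. Second, if several actions may be correct, different successful policies visit different states, and the relay no longer applies. Third, errors may be reported late. A characterization for each delay would connect our theorem to learning from final outcomes alone.

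## References

- N. Alon, S. Hanneke, R. Holzman, S. Moran (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- M.-F. Balcan, A. Blum, K. Fragkia, Z. Li, D. Sharma (2026). Verify to amplify: improving reasoning via learned chain-of-thought verification. arXiv:2603.03538.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff (2021). A theory of universal learning. *STOC*.
- M. Charikar, C. Pabbaraju (2023). A characterization of list learnability. *STOC*.
- A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz (2015). Multiclass learnability and the ERM principle. *JMLR*.
- O. David, S. Moran, A. Yehudayoff (2016). Supervised learning through the lens of compression. *NeurIPS*.
- P. Erdős, R. L. Graham, E. Szemerédi (1975). On sparse graphs with dense long paths. *Computers & Mathematics with Applications*.
- Y. Filmus, S. Hanneke, I. Mehalel, S. Moran (2024). Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453.
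- S. Hanneke, S. Moran, V. Raman, U. Subedi, A. Tewari (2023a). Multiclass online learning and uniform convergence. *COLT*.
- S. Hanneke, S. Moran, Q. Zhang (2023b). Universal rates for multiclass learning. *COLT*.
- S. Hanneke, Q. Meng, S. Moran, A. Shaeiri (2026a). PAC learning with bandit feedback: sharp sample complexity in the realizable setting. arXiv:2605.25678.
- S. Hanneke, Q. Meng, S. Moran, A. Shaeiri (2026b). An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952.
- S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, K. Wang (2026c). PAC learning with multiple correct answers. arXiv:2611.05133.
- C. Hutton, A. Melrod, H. Shao (2026). PAC learning with query feedback. arXiv:2610.24332.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro (2023). When is agnostic reinforcement learning statistically tractable? *NeurIPS*.
- N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, N. Srebro (2025). A theory of learning with autoregressive chain of thought. *COLT*.
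- G. Li (2026). The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772.
- Z. Li (2026). The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423.
- N. Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- N. Littlestone, M. Warmuth (1986). Relating data compression and learnability. Manuscript.
- B. K. Natarajan (1989). On learning sets and functions. *Machine Learning*.
- C. Pabbaraju (2026). The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
- S. Ross, J. A. Bagnell (2010). Efficient reductions for imitation learning. *AISTATS*.
- G. Zhang, Z. Yang, X. Wang (2026). Bandit multiclass PAC learning: structural baselines and a confidence direct sum. arXiv:2609.29694.

## A Deferred Proofs

### A.1 Linear policies

Let $d,K\ge2$. A state is a tuple $x=(x^1,\dots,x^K)$ of vectors in $\mathbb R^d$. The class consists of the policies $h_\theta(x)=\arg\max_y\langle\theta,x^y\rangle$, with ties broken by index. We show that
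$$
(d-1)(K-1)T\le\mathrm{BDS}_T\le O(dKT\log(dK)).
$$

For the lower bound, fix $\theta_d=1$ and maintain an open interval for each other coordinate. At a node, cut each interval into $K$ pieces. There are $K$ affine functions of $\theta_i$ whose upper envelope changes exactly at the cut points. They define a state whose label is the index of the piece containing $\theta_i$. These $d-1$ states realize the box $[K]^{d-1}$, of weight $(d-1)(K-1)$. Recurse into the open pieces for $T$ levels.

For the upper bound, a pseudo-box on $n$ states has at least $2^n$ elements. This follows by induction: its first coordinate takes at least two values, and fixing either leaves a pseudo-box. The labeling of $n$ states is determined by the signs of at most $nK^2$ linear forms in $\theta$, and these have at most $(2nK^2+1)^d$ sign patterns. So $n=O(d\log(dK))$. The weight is at most $(K-1)n$, and Lemma 3.3(b) finishes the proof.

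### A.2 A class with square-root growth

Fix $n\ge1$. For $0\le j\le n$, let $\mathcal H_j$ be the product of $a_j=2^{n-j}$ threshold classes, each on its own chain of $2^{4^j}-1$ points. Then
$$
\mathrm{BDS}_T(\mathcal H_j)=a_j\min\{T,4^j\}.
$$
Parallel binary search gives the lower bound. For the upper bound, $\mathrm{BDS}(\mathcal H_j)=a_j$, so Lemma 3.3(b) gives $a_jT$. Also, a tree of value $w$ for a binary class has at least $2^w$ leaves, while $|\mathcal H_j|=2^{a_j4^j}$.

Place the classes on disjoint domains and give each a private pair of labels. Outside its own domain, a hypothesis outputs the first label of its pair. Let $\mathcal H$ be the union, so that $K=2n+2$ and any one label identifies $j$.

Consider a tree shattered by $\mathcal H$. If its root has at least two states, neighboring labelings share a label and so belong to the same $j$. Keeping only the root labelings of one such $j$ leaves a tree shattered by $\mathcal H_j$, with the same weights. If the root has one state, its weight is less than $K$, and each subtree is shattered by some $\mathcal H_j$. Hence
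$$
\max_j\mathrm{BDS}_T(\mathcal H_j)\le\mathrm{BDS}_T(\mathcal H)\le K+\max_j\mathrm{BDS}_T(\mathcal H_j).
$$
Maximizing over $j$ gives $\mathrm{BDS}_T(\mathcal H)=\Theta(2^n\sqrt T)$ for all $1\le T\le4^n$.

At $T=2^n$ this is $\Theta(2^{3n/2})$. In comparison, $\mathrm{BDS}(\mathcal H)+T=\Theta(2^n)$, while $T\cdot\mathrm{BDS}(\mathcal H)$ and $\mathrm{Ldim}(\mathcal H)$ are both $\Omega(4^n)$.
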